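# Minimax theory for serial tail dependence in heavy-tailed long memory linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the extremogram of a heavy-tailed long memory linear time series can be estimated. Let the innovations have tail index $\nu>1$ and second-order index $\tau\in(0,1]$, and let the coefficients, which may be random, be of order at most $j^{d-1}$. Up to logarithmic factors, the minimax rate is $n^{-\theta^*}$ with
$$\theta^*=\min\Big\{\frac{\tau}{\nu+2\tau},\ 1-\frac1{\nu(1-d)}\Big\}.$$
Long memory thus costs nothing in one phase and slows down every estimator in the other. For infinite variance, the slowdown persists when the coefficients are deterministic and the innovation law is known. The rate is attained by a declustered estimator with lag-dependent thresholds. At every slower polynomial rate this estimator is asymptotically normal and can be studentized, which gives confidence intervals valid under both short and long memory. If $\nu(1-d)<2$, the empirical extremogram misses the minimax rate by a power of $n$, whichever intermediate sample quantile serves as its threshold.

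## 1 Introduction

The extremogram of Davis and Mikosch (2009) is a correlogram for the extreme values of a stationary time series $(X_t)$. Its best known instance is
$$\chi(h)=\lim_{u\to\infty}\mathbf P[X_h>u\mid X_0>u],\qquad h\ge1 .$$
With $X_{n-k:n}$ the $(k+1)$th largest observation, the standard estimator is
$$\widetilde\chi(h)=\frac1k\sum_{t=1}^{n-h}\mathbb 1\{X_t>X_{n-k:n},\ X_{t+h}>X_{n-k:n}\}.$$
Under mixing and anticlustering conditions, estimators of this kind are asymptotically normal with speed $\sqrt k$ (Davis and Mikosch, 2009; Drees, 2015).

Scheffel, Oesting and Stupfler (2025, 2026) studied linear time series with tail index $\nu>1$ and coefficients of order $j^{d-1}$, $d>0$. They found different rates, with limits driven by the sample mean, and observed that the limit degenerates for $\widetilde\chi(h)$. Their theorems are centered at a pre-asymptotic extremogram and need slowly growing thresholds: for $\nu=3/2$ and $d=1/5$, the threshold must be $o(n^{0.005})$. They do not tell us how well $\chi(h)$ itself can be estimated, or whether the effect of long memory belongs to the estimator or to the problem.

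We answer these questions in a model where each innovation may have its own random sequence of coefficients. The answer involves two exponents,
$$\rho=\frac{\tau}{\nu+2\tau}\qquad\text{and}\qquad \kappa=1-\frac1{\nu(1-d)} .\tag{1.1}$$
The first is the optimal exponent for estimating a tail index from independent data (Hall and Welsh, 1984). The second is the price of long memory. Up to logarithmic factors, we prove the following.

1. No estimator of $\chi(h)$ beats $n^{-\kappa}$, even if the innovation law is known and all coefficients are known up to a relative error tending to zero. For $\nu\le2$ this holds with deterministic coefficients.
2. An explicit estimator attains $n^{-(\rho\wedge\kappa)}$, which is the minimax rate. It satisfies a studentized central limit theorem with speed $n^\theta$ for every $\theta<\rho\wedge\kappa$.
3. If $\nu(1-d)<2$, and in particular whenever the variance is infinite, no intermediate sequence $k$ makes $\widetilde\chi(h)$ rate optimal.

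Several ingredients have a history. The index $\nu(1-d)$ appears in the stable limit theorems of Surgailis (2004). Lower bounds from priors with matching moments go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Their likelihoods factorize over the parameters and ours does not, so we combine their idea with Lindeberg's replacement method and an analytic continuation of Gaussian densities.

Estimation from normalized clusters and an estimated tail index is developed under mixing by Drees, Janßen and Neblung (2021), Buriticá, Mikosch and Wintenberger (2023) and Buriticá and Wintenberger (2022). Our declustering is a scale-free runs method (Smith and Weissman, 1994). Like the residual-based Hill estimator of Resnick and Stărică (1997), it aims at the innovations, but it needs no invertibility. Our allocation of clusters to lags resembles multilevel Monte Carlo (Giles, 2008). For independent vectors from a factor model, Zhang et al. (2023) obtain minimax rates and show that threshold estimators can be suboptimal. We know of no earlier minimax result for serial tail dependence in long memory linear time series.

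Section 2 introduces the model. Section 3 gives the lower bounds, and Section 4 the estimator and its central limit theory. Section 5 combines them and makes the comparison with the empirical extremogram. Proofs are in the supplementary material.

## 2 Model and main assumptions

### 2.1 Notation

Fix $\nu_0>1$, $\alpha=\nu_0\wedge2$, $d\in(0,1-1/\alpha)$, $\tau\in(0,1]$ and a lag $h\ge1$. Put
$$\beta=1-d,\qquad b_j=(1+j)^{-\beta},$$
so that $\alpha\beta>1$. The exponents $\rho$ and $\kappa$ in (1.1) are evaluated at $\nu_0$, and $\theta^*=\rho\wedge\kappa$. The integer $K$ is fixed and sufficiently large in terms of these quantities. The symbols $\lesssim$ and $\asymp$ hide constants that depend neither on $n$ nor on the model within the classes below.

### 2.2 Assumptions on the model

We observe $X_1,\dots,X_n$ from
$$X_t=\sum_{j\ge0}a_{t-j,j}\,\varepsilon_{t-j}.\tag{2.1}$$
The $\varepsilon_s$ are i.i.d. copies of $\varepsilon$. The *responses* $(a_{s,j})_{j\ge0}$, $s\in\mathbb Z$, are i.i.d. copies of a sequence $(a_j)$ and are independent of the innovations. We set $a_{s,j}=0$ for $j<0$. Deterministic responses give the usual linear time series.

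**Assumption 1 (Tail of the innovations).** The law of $\varepsilon$ is continuous and symmetric, and for some $L\in[1/K,K]$,
$$\big|\mathbf P[|\varepsilon|>x]-Lx^{-\nu}\big|\le Kx^{-\nu-\tau},\qquad x\ge1 .$$

**Assumption 2 (Memory).** Almost surely, $a_0=1$ and, for all $j\ge1$,
$$|a_j|\le Kb_j\qquad\text{and}\qquad |a_j|\le K\max_{1\le i\le K}|a_{j-i}| .$$

Let $\mathcal P(\nu)$ be the class of models satisfying both assumptions. To express that the tail index is unknown, let $\mathcal P_n$ be the union of the $\mathcal P(\nu)$ over $|\nu-\nu_0|\le1/\log n$. Let $\mathcal L_n\subset\mathcal P_n$ consist of the models with deterministic coefficients.

**Remark 2.1 (Assumptions 1 and 2).** For $K$ large, Assumption 2 holds for any sequence with $a_0=1$ and $j^{1-d}a_j\to c_a\ne0$, which is the condition of Scheffel et al. (2026). It also holds for causal ARMA models. Assumption 1 is the usual second-order condition needed for uniform rates. Symmetric stable and Student laws satisfy it with $\tau=1$. No density is required.

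### 2.3 Assumptions on the sets

Fix $T\ge1$ and let $A=\{\mathbf x\in\mathbb R^T:g(\mathbf x)>1\}$, where $g\ge0$ is Lipschitz and positively homogeneous of degree one. This covers upper rectangles, half-spaces and complements of balls that are bounded away from zero, with their finite unions and intersections. Write $\mathbf a_{s,j}=[a_{s,j-T+1},\dots,a_{s,j}]$, and let $\mathbf a_j$ be the same window of $(a_j)$. For $\mathbf x=[x_0,\dots,x_{T-1}]$ put
$$\phi_p(\mathbf x)=\tfrac12\big(g(\mathbf x)^p+g(-\mathbf x)^p\big),\qquad \psi_p(\mathbf x)=|x_{T-1}|^p .$$
For $f\in\{\phi,\psi\}$ define
$$N_f(p)=\sum_{j\ge0}\mathbf E f_p(\mathbf a_j),\qquad M(p)=N_\phi(p)/N_\psi(p).$$

By Theorem 3.1 of Hult and Samorodnitsky (2008), whose conditions follow from $\alpha\beta>1$, the series (2.1) converges almost surely. Moreover, $\mathbf P[u^{-1}[X_0,\dots,X_{T-1}]\in\cdot\,]/\mathbf P[|\varepsilon|>u]$ converges vaguely to $\sum_j\mathbf E\,\mu_\varepsilon\{z:z\mathbf a_j\in\cdot\,\}$, where $\mu_\varepsilon(\mathrm dz)=\frac\nu2|z|^{-\nu-1}\mathrm dz$. The tail measure is therefore
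$$\mu_T(A):=\lim_{u\to\infty}\frac{\mathbf P[[X_0,\dots,X_{T-1}]\in uA]}{\mathbf P[|X_0|>u]}=M(\nu).\tag{2.2}$$
Extremograms are ratios of such quantities. In particular, $\chi(h)=2\mu_{h+1}(A)$ for $g(\mathbf x)=(x_0\wedge x_h)_+$.

## 3 Lower bounds

### 3.1 The price of long memory

We first explain the exponent $\kappa$. The largest innovation in the sample has order $n^{1/\nu}$, so its response sinks into the noise near lag $J=n^{1/(\nu\beta)}$. The later lags carry a fraction $J^{1-\nu\beta}=n^{-\kappa}$ of the sums in (2.2). The next theorem shows that pooling all observations does not recover this part. Infima are taken over all estimators based on $X_1,\dots,X_n$.

**Theorem 3.1 (Lower bound with known innovation law).** Let $\varepsilon=SZ$ satisfy Assumption 1 with $\nu=\nu_0$, where $Z$ is standard normal, $S>0$ is independent of $Z$, and $\mathbf E\exp(c/S^2)<\infty$ for some $c>0$. Let $\mathcal Q_n$ be the class of models with this innovation law and with
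$$a_0=1,\qquad \sup_j|a_j/b_j-1|\le1/\log n,\qquad a_j=b_j\ \text{ for } j>n .$$

(i) It holds that
$$\liminf_{n\to\infty}\ \inf_{\widehat\chi}\ \sup_{\mathcal Q_n}\ \mathbf P\big[|\widehat\chi-\chi(h)|>n^{-\kappa}(\log n)^{-\nu-2}\big]\ge\tfrac12 .$$

(ii) If the supremum is restricted to deterministic coefficients, the same holds with $\kappa\nu/\alpha$ in place of $\kappa$. For $\nu\le2$ the exponent is unchanged.

**Remark 3.2 (Comparison with existing literature).** Student and symmetric stable laws are mixtures of this type. For these laws and $\nu<2$, every model in (ii) satisfies Assumptions 1–3 of Scheffel et al. (2026). When $\nu(1-d)(1-2d)>1$, their reduction principle has the remainder exponent $\kappa_0=1/(\nu(1-d))=1-\kappa$. Theorem 3.1 shows that this number also limits every statistical procedure.

### 3.2 The price of an unknown tail index

**Theorem 3.3 (Lower bound with known coefficients).** There is $c>0$ such that
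$$\liminf_{n\to\infty}\ \inf_{\widehat\chi}\ \sup_{\mathcal L_n}\ \mathbf P\big[|\widehat\chi-\chi(h)|>cn^{-\rho}\big]\ge\tfrac13 .$$
This remains true if the coefficients are known to be $a_j=b_j$.

The two hypotheses follow Hall and Welsh (1984). Their argument alone does not suffice, because changing the innovation law also changes the infinite past of the sample.

## 4 Central limit theory for a declustered estimator

### 4.1 Heuristic and definition

An innovation of size $x$ causes about $(x/u)^{1/\beta}$ exceedances of $u$, so a few clusters dominate the fluctuations of an exceedance count. We instead locate the times at which clusters begin and read the responses off the following observations. Short lags are visible in many clusters and long lags only in the largest ones. The number of clusters used should therefore decrease with the lag.

Choose $\theta\in(0,1/3)$ and set
$$k=\lfloor n^{2\theta}\rfloor,\qquad \gamma=\frac{2\theta}{1-\theta},\qquad J=\big\lfloor n^{1-\theta}(\log n)^{-2/(1-\gamma)}\big\rfloor,\qquad k_j=\lceil k(1+j)^{-\gamma}\rceil .$$
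Let $r=\lceil\log\log n\rceil$ and $\mathcal T=\{r+1,\dots,n-J\}$. For $t\in\mathcal T$ put
$$Y_t=|X_t|\,\mathbb 1\Big\{r\max_{1\le i\le r}|X_{t-i}|\le|X_t|\Big\}.$$
Let $Y_{(1)}\ge Y_{(2)}\ge\dots$ be the ordered values, and $\widehat I_m$ the set of times of the $m$ largest. Estimate the tail index by
$$\frac1{\widehat\nu}=\frac1k\sum_{i=1}^k\log\frac{Y_{(i)}}{Y_{(k+1)}} .$$

For $0\le j<J$, let $\widehat a_{t,j}$ be $X_{t+j}/X_t$ clipped to $[-r,r]$. Set $\widehat a_{t,j}=0$ for $j<0$, and form the windows $\widehat{\mathbf a}_{t,j}$. Sums over $t$ and $j$ now run over $t\in\mathcal T$ and $0\le j<J$. With weights $\widehat w_{t,j}=\mathbb 1\{t\in\widehat I_{k_j}\}/k_j$, define
$$\widehat N_f(p)=\sum_{t,j}\widehat w_{t,j}f_p(\widehat{\mathbf a}_{t,j}),\qquad \widehat M=\widehat N_\phi/\widehat N_\psi,\qquad \widehat\mu=\widehat M(\widehat\nu).$$
The only tuning parameter is $\theta$. On the event $Y_{(k+1)}=0$, whose probability vanishes, the estimators are defined arbitrarily.

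### 4.2 Rates of convergence

**Theorem 4.1 (Upper bound).** Let $\theta=\theta^*$. There is $C$ such that, uniformly over $\mathcal P_n$,
$$\widehat\mu-\mu_T(A)=O_{\mathbf P}\big(n^{-\theta^*}(\log n)^C\big).$$
If $\rho<\kappa$, one can take $C=0$.

**Proposition 4.2 (Known tail index).** Let $\nu=\nu_0\le2$, and compute $\widehat M$ with $k_j=1$ and $J=\lfloor n^{1-\kappa}\rfloor$. Then $\widehat M(\nu)-\mu_T(A)=O_{\mathbf P}(n^{-\kappa}\log n)$, uniformly over the models in $\mathcal P(\nu)$ with deterministic coefficients.

### 4.3 Asymptotic normality

Put $z_j=\big(\phi_\nu(\mathbf a_j)-\mu_T(A)\psi_\nu(\mathbf a_j)\big)/N_\psi(\nu)$ and
$$\sigma^2=\sum_{i,j\ge0}(1+i\wedge j)^\gamma\,\mathrm{Cov}[z_i,z_j]+\nu^2M'(\nu)^2 .$$
To estimate it, let
$$\widehat z_{t,j}=\frac{\phi_{\widehat\nu}(\widehat{\mathbf a}_{t,j})-\widehat\mu\,\psi_{\widehat\nu}(\widehat{\mathbf a}_{t,j})}{\widehat N_\psi(\widehat\nu)},\qquad \widehat\zeta_t=\sum_j\widehat w_{t,j}\Big(\widehat z_{t,j}-\sum_s\widehat w_{s,j}\widehat z_{s,j}\Big),$$
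$$\widehat D=\big(\widehat M(\widehat\nu+1/\log n)-\widehat M(\widehat\nu)\big)\log n,\qquad \widehat\sigma^2=k\sum_t\widehat\zeta_t^{\,2}+\widehat\nu^2\widehat D^2 .$$

**Theorem 4.3 (Central limit theorem).** Let $0<\theta<\theta^*$. Then $\sigma$ is bounded over $\mathcal P_n$. Along every sequence of models in $\mathcal P_n$ for which $\sigma\to\sigma_\infty$,
$$\sqrt k\,\big(\widehat\mu-\mu_T(A)\big)\to_d\mathcal N(0,\sigma_\infty^2)\qquad\text{and}\qquad\widehat\sigma\to_{\mathbf P}\sigma_\infty .$$
Hence $\sqrt k(\widehat\mu-\mu_T(A))/\widehat\sigma$ is asymptotically standard normal, uniformly over the models with $\sigma$ bounded away from zero.

**Remark 4.4 (Comparison with the empirical extremogram).** The centering is the tail measure itself, and the limit is Gaussian even for infinite variance. The same confidence interval applies to ARMA and to long memory models. For $\chi(h)$ with positive, strictly decreasing coefficients, as in ARFIMA$(0,d,0)$, one has $M'(\nu)<0$ and so $\sigma>0$.

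**Remark 4.5 (Choice of $\theta$).** Lepski's method applies on any finite grid with a point below $\theta^*$. Select the largest grid point whose estimate lies within $n^{-\theta}\log n$ of the estimate at every smaller grid point $\theta$. Let $\theta_1$ be the largest grid point below $\theta^*$. By Theorem 4.3, $\theta_1$ passes this test with probability tending to one. The selected estimate therefore has error $O_{\mathbf P}(n^{-\theta_1}\log n)$, without knowledge of $\nu$, $d$ or $\tau$.

## 5 Minimax rates and the empirical extremogram

### 5.1 The phase transition

Say that a sequence of classes has *minimax exponent* $e$ if two conditions hold for some $C$. Some estimator of $\chi(h)$ has error $O_{\mathbf P}(n^{-e}(\log n)^C)$ uniformly. Every estimator has error at least $n^{-e}(\log n)^{-C}$ with worst-case probability bounded away from zero. Theorems 3.1, 3.3 and 4.1 and Proposition 4.2 immediately give our main result.

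**Theorem 5.1 (Minimax rate).**

(i) The minimax exponent over $\mathcal P_n$ is $\theta^*=\rho\wedge\kappa$.

(ii) The minimax exponent over $\mathcal L_n$ is also $\theta^*$ if $\nu_0\le2$ or $\rho\le\kappa$.

(iii) If $\rho<\kappa$, the minimax rate over both classes is exactly $n^{-\rho}$.

(iv) If $\nu_0\le2$, the coefficients are deterministic, and the innovations have a known law as in Theorem 3.1, then the minimax exponent is $\kappa$ for every $d$.

The boundary between the two phases is
$$\nu(1-d)=1+\frac{\tau}{\nu+\tau}.$$
Above it, serial tail dependence can be estimated as fast as the tail index of an independent sample. Below it, long memory dictates the rate.

### 5.2 Suboptimality of the empirical extremogram

**Theorem 5.2.** Let $\nu=\nu_0$ and $\nu(1-d)<2$, and define $\widetilde\theta$ by $1/\widetilde\theta=1/\kappa+\nu/\tau$. For every sequence $k\to\infty$ with $k/n\to0$ there is $c>0$ such that
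$$\liminf_{n\to\infty}\ \sup_{\mathcal P(\nu)}\ \mathbf P\big[|\widetilde\chi(h)-\chi(h)|>cn^{-\widetilde\theta}\,\big]>0 .$$

Here $1/\kappa>2$ and $1/\theta^*=\max\{1/\kappa,\,2+\nu/\tau\}$, so $\widetilde\theta<\theta^*$. For example, $\nu=3/2$, $d=1/15$ and $\tau=1$ give $\theta^*=2/7$ and $\widetilde\theta=1/5$.

**Remark 5.3 (Scope of the results).** We do not identify the power of the logarithm when $\kappa\le\rho$, and we do not treat $\tau>1$. For deterministic coefficients with $\nu_0>2$ and $\kappa<\rho$, we only place the exponent between $\kappa$ and $\rho\wedge(\kappa\nu_0/2)$. That case requires $\nu_0<2.57$ and $d>1/3$. Theorem 3.1 uses irregular perturbations of the coefficients, so it does not apply to parametric families. The proof of Theorem 5.2 uses random coefficients.

---

# Supplementary Material

## A Proofs of the results in Section 3

In this section $\nu=\nu_0$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\mathbf B_0=[b_{t-s}\mathbb 1\{t\ge s\}]_{t,s}$, of any size. Since $(b_j)$ is convex and decreases to zero, $(b_{|j|})$ is positive definite by Pólya's criterion. Hence
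$$\mathbf x^\top\mathbf B_0\mathbf x=\tfrac12|\mathbf x|^2+\tfrac12\sum_{s,t}b_{|t-s|}x_sx_t\ge\tfrac12|\mathbf x|^2,\qquad\text{so}\qquad\|\mathbf B_0^{-1}\|\le2 .\tag{A.1}$$

### A.1 Auxiliary results

**Lemma A.1 (Matching moments).** For $m\ge1$ there are symmetric laws $\pi_0,\pi_1$ on $[-1,1]$ with equal moments of all orders below $2m$ and $\int|x|\,\mathrm d\pi_1-\int|x|\,\mathrm d\pi_0\asymp m^{-3/2}$.

*Proof.* Let $W+m$ be binomial with parameters $2m$ and $1/2$. Let $\pi_0$ and $\pi_1$ be the laws of $W/m$ given that $W$ is even and odd, respectively. Then
$$\int f\,\mathrm d(\pi_0-\pi_1)=2\cdot4^{-m}\sum_{|i|\le m}(-1)^i\binom{2m}{m+i}f(i/m).$$
The sum is a difference of order $2m$, so it vanishes on polynomials of lower degree. The second difference of $i\mapsto|i|$ is $2\cdot\mathbb 1\{i=0\}$. For $f(x)=|x|$ the sum therefore equals $-\frac2m\binom{2m-2}{m-1}$, and Stirling's formula concludes. ∎

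**Lemma A.2 (Triangular perturbations of a Gaussian vector).** Let $\mathbf Z$ be standard normal in $\mathbb R^N$. Let $\mathbf M$ be strictly lower triangular with $\|\mathbf M\|_F\le1/12$, and let $\xi$ be independent of $\mathbf Z$. The laws of $(\mathbf I+\xi\mathbf M)\mathbf Z$ under $\xi\sim\pi_0$ and $\xi\sim\pi_1$ are within $4^{1-m}$ in total variation.

*Proof.* For $z\in\mathbb C$ put $\mathbf F=(\mathbf I+z\mathbf M)^{-1}-\mathbf I$, which is strictly lower triangular and polynomial in $z$. Define, with no complex conjugation,
$$q_z(\mathbf x)=(2\pi)^{-N/2}\exp\big(-\tfrac12\mathbf x^\top(\mathbf I+\mathbf F)^\top(\mathbf I+\mathbf F)\mathbf x\big).$$
This is entire in $z$. For real $z$ it is the density of $(\mathbf I+z\mathbf M)\mathbf Z$, because $\det(\mathbf I+z\mathbf M)=1$.

Let $|z|\le2$, so that $\|\mathbf F\|_F\le\sum_{i\ge1}6^{-i}=1/5$. The symmetric matrix $\mathbf H=\operatorname{Re}(\mathbf F+\mathbf F^\top+\mathbf F^\top\mathbf F)$ has $\|\mathbf H\|_F\le1/2$. Since $\operatorname{tr}\mathbf F=0$, it also has $|\operatorname{tr}\mathbf H|\le1/25$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
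$$\int|q_z|=\det(\mathbf I+\mathbf H)^{-1/2}\le\exp\big(\tfrac1{50}+\tfrac18\big)\le2 .$$
By Cauchy's formula on $|z|=2$, the coefficients of $q_z=\sum_ic_iz^i$ satisfy $\|c_i\|_{L^1}\le2^{1-i}$. The terms with $i<2m$ cancel between the two mixtures. Their total variation distance is thus at most $\sum_{i\ge2m}2^{1-i}=4^{1-m}$. ∎

### A.2 Proof of Theorem 3.1

**Construction.** Let $\lambda=\nu$ in case (i) and $\lambda=\alpha$ in case (ii). Put
$$\eta=1/\log n,\qquad m=\lceil2\log_2n\rceil,\qquad J=\big\lceil(n^{1/\lambda}\log n)^{1/\beta}\big\rceil=o(n).$$
Let $\mathcal J$ be the set of multiples of $h+1$ in $[J,2J)$. Set
$$a_{s,j}=b_j(1+\eta\xi_{s,j})\ \text{ for } j\in\mathcal J,\qquad a_{s,j}=b_j\ \text{ otherwise}.$$
Under hypothesis $i\in\{0,1\}$, the $\xi_{s,j}$ are i.i.d. with law $\pi_i$ in case (i). In case (ii) we take $\xi_{s,j}=\xi_j$, with the $\xi_j$ i.i.d. with law $\pi_i$. Each hypothesis is thus one model in case (i), and a prior on deterministic models in case (ii).

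**Separation.** Put $V=\sum_{j\ge0}|a_j^\nu-a_{j+h}^\nu|$ and $W=\sum_{j\ge0}a_j^\nu$. From (2.2) and $2(x\wedge y)=x+y-|x-y|$, deterministic coefficients give
$$1-\chi(h)=\frac{\sum_{j<h}b_j^\nu+V}{2W}.\tag{A.2}$$
For random coefficients, $V$ and $W$ are replaced by their means. Let $\chi_i$ be the value obtained from the means under hypothesis $i$.

Each summand of $V$ involves at most one index of $\mathcal J$. The two summands involving $j\in\mathcal J$ add up to $2b_j^\nu\big(|(1+\eta\xi_j)^\nu-1|+O(1/J)\big)$. For symmetric $\xi$,
$$\mathbf E|(1+\eta\xi)^\nu-1|=\nu\eta\,\mathbf E|\xi|+O(\eta^3).$$
The values of $\mathbf E(1+\eta\xi)^\nu$ under $\pi_0$ and $\pi_1$ differ by $O(\eta^3)$. Since $\eta^3+1/J=o(\eta m^{-3/2})$, Lemma A.1 gives
$$\chi_0-\chi_1\gtrsim\delta_n:=J^{1-\nu\beta}(\log n)^{-5/2}.$$
In case (i), $\chi(h)=\chi_i$. In case (ii), $V$ and $W$ have standard deviations $O(J^{1/2-\nu\beta})$, so $\chi(h)=\chi_i+o_{\mathbf P}(\delta_n)$ under the prior.

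Moreover, $n^{-\kappa\nu/\lambda}(\log n)^{-\nu-2}=o(\delta_n)$. An estimator with this accuracy yields a test between the hypotheses. It therefore suffices to show that the two laws of the sample have total variation distance tending to zero.

**Reduction to a finite vector.** For $-2J<t\le n$ let $X_t'=\sum_{s=1-2J}^ta_{s,t-s}\varepsilon_s$. For $t\ge1$, the difference $X_t-X_t'=\sum_{s\le-2J}b_{t-s}\varepsilon_s$ is independent of $\mathbf X'$ and has the same law under both hypotheses. We may thus compare the laws of $\mathbf X'$. With $\mathbf D=\operatorname{diag}(S_t)$,
$$\mathbf X'=\Big(\mathbf B_0+\sum_e\xi_e\mathbf B_e\Big)\mathbf D\mathbf Z .$$
In case (i), $e=(s,j)$, and $\mathbf B_e$ has the single nonzero entry $\eta b_j$ at position $(s+j,s)$. In case (ii), $e=j$ and $\mathbf B_j=\sum_s\mathbf B_{(s,j)}$. There are at most $2n^2$ indices $e$.

Let $R=\max_tS_t$ in case (i) and $R=(\sum_tS_t^2)^{1/2}$ in case (ii). Then $\|\mathbf B_e\mathbf D\|_F\le\eta b_JR$ for all $e$. Since $\mathbf P[S>x]\lesssim x^{-\nu}$, we have $R=O_{\mathbf P}(n^{1/\lambda}\sqrt{\log n})$. Also $\|\mathbf D^{-1}\|=O_{\mathbf P}(\sqrt{\log n})$. By the choice of $J$, the event
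$$4\eta b_JR\,\|\mathbf D^{-1}\|\le1/12\tag{A.3}$$
has probability tending to one. We condition on a value of $\mathbf D$ satisfying (A.3).

**Replacement.** Change the law of the $\xi_e$ from $\pi_0$ to $\pi_1$, one index at a time. At index $e$, put $\mathbf G=\mathbf B_0+\sum_{e'\ne e}\xi_{e'}\mathbf B_{e'}$.

We use Theorem 1.5 of Tropp (2012). For independent random signs $\epsilon_i$ and fixed $N\times N$ matrices $\mathbf C_i$, it states that
$$\mathbf P\Big[\Big\|\sum\epsilon_i\mathbf C_i\Big\|\ge x\Big]\le2Ne^{-x^2/(2v)},\qquad v=\Big\|\sum\mathbf C_i\mathbf C_i^\top\Big\|\vee\Big\|\sum\mathbf C_i^\top\mathbf C_i\Big\| .$$
Apply it given the $|\xi_{e'}|$. Both sums are diagonal, and $v\le Jb_J^2\le J^{1-2\beta}$. As $\beta>1/2$, we get $\|\mathbf G-\mathbf B_0\|\le1/4$ outside an event of probability $O(n^{-4})$. In that case $\|\mathbf G^{-1}\|\le4$ by (A.1), and
$$\mathbf X'=\mathbf G\mathbf D(\mathbf I+\xi_e\mathbf M)\mathbf Z,\qquad\mathbf M=\mathbf D^{-1}\mathbf G^{-1}\mathbf B_e\mathbf D .$$
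The matrix $\mathbf M$ is strictly lower triangular, and $\|\mathbf M\|_F\le1/12$ by (A.3). By Lemma A.2, applied given $\mathbf G$, this step changes the law of $\mathbf X'$ by $O(n^{-4})$. All steps together change it by $O(n^{-2})$. ∎

### A.3 Proof of Theorem 3.3

**Construction.** Take $a_j=b_j$, $u=n^{1/(\nu+2\tau)}$ and $\Delta=c_1u^{-\tau}=c_1n^{-\rho}$, with $c_1\in(0,1]$ small. Put $\nu'=\nu+\Delta$. Let $\mathbf P[S>x]=x^{-\nu}$ for $x\ge1$. Set $S'=S$ if $S\le u$, and $S'=u(S/u)^{\nu/\nu'}$ otherwise. We compare $\varepsilon=SZ$ with $\varepsilon'=S'Z$.

For $1\le x\le u$ we have $1-(x/u)^\Delta\le\Delta\log(u/x)\le x^{-\tau}/\tau$. It follows that
$$\big|\mathbf P[S'>x]-u^\Delta x^{-\nu'}\big|\le\tau^{-1}u^\Delta x^{-\nu'-\tau}\qquad\text{for all }x>0,$$
and the same holds for $S$ with $\Delta=0$. Evaluate at $x/|Z|$ and average. Since $u^\Delta\to1$, both models belong to $\mathcal L_n$.

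By (A.2), $\chi(h)=1-\sum_{j<h}b_j^\nu/\sum_{j\ge0}b_j^\nu$. Its derivative in $\nu$ is negative, because $(b_j)$ is strictly decreasing. The two values of $\chi(h)$ thus differ by at least a constant times $\Delta$. It suffices to bound the total variation distance by $1/4+o(1)$.

**Recent innovations.** The Kullback–Leibler divergence between $S$ and $S'$ is $O(u^{-\nu}\Delta^2)=O(c_1^2/n)$. By Pinsker's inequality, replacing the $3n$ innovations with $-2n<s\le n$ costs at most $1/4$ if $c_1$ is small.

**Remote innovations.** Keep the recent innovations equal to $\varepsilon_s$ and replace those with $s\le-2n$. Given $(S_s)$, the two samples are centered Gaussian with covariances $\boldsymbol\Sigma+\boldsymbol\Gamma$ and $\boldsymbol\Sigma+\boldsymbol\Gamma'$. Here $\boldsymbol\Sigma\succeq\mathbf B_0\mathbf B_0^\top\succeq\mathbf I/4$ and
$$\boldsymbol\Gamma=\sum_{s\le-2n}S_s^2\mathbf v_s\mathbf v_s^\top,\qquad\mathbf v_s=[b_{t-s}]_{1\le t\le n},$$
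while $\boldsymbol\Gamma'\preceq\boldsymbol\Gamma$ is defined with $S_s'$. Let $Q=\operatorname{tr}[(\boldsymbol\Sigma+\boldsymbol\Gamma)^{-1}(\boldsymbol\Gamma-\boldsymbol\Gamma')]$. The Gaussian Kullback–Leibler divergence is at most $Q$ when $Q\le1/2$, so it remains to prove $Q\to_{\mathbf P}0$.

Since $S^2-S'^2\le2\Delta S^2\log S$, we have for any $C>0$
$$Q\le2C\Delta\log n\cdot\operatorname{tr}\big[(\mathbf I/4+\boldsymbol\Gamma)^{-1}\boldsymbol\Gamma\big]+4n\sum_{s\le-2n}|s|^{-2\beta}S_s^2\,\mathbb 1\{S_s>n^C\}.$$
Fix $q\in(1/\beta,\alpha)$. By subadditivity of $x\mapsto x^{q/2}$, the last term has a moment of order $q/2$ that is $O(n^{q/2-C(\nu-q)})$. This vanishes for $C$ large. In the same way, $\sum_s|s|^{-2\beta}S_s^2=O_{\mathbf P}(1)$.

Expand $b_{t-s}$ in powers of $t/(1+|s|)\le1/2$. This shows that $\mathbf v_s$ is within $2^{1-m}\sqrt n\,|s|^{-\beta}$ of the space of polynomials in $t$ of degree below $m$. For $m=\lceil\log_2n\rceil$, the eigenvalues of $\boldsymbol\Gamma$ after the $m$ largest therefore sum to $o_{\mathbf P}(1)$. The trace above is at most $m+o_{\mathbf P}(1)$. Hence $Q=O_{\mathbf P}(\Delta\log^2n)+o_{\mathbf P}(1)\to_{\mathbf P}0$. ∎

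## B Recovering large innovations and their responses

In Sections B and C we work along an arbitrary sequence of models in $\mathcal P_n$, which gives uniformity, and $n$ is large. The letter $\nu$ denotes the tail index of the current model. Changing an exponent by $O(1/\log n)$ changes a power of any $x\in[n^{-C},n^C]$ by a bounded factor, and we use this without comment. In Section B, $J$ may be any sequence with $J=o(n)$.

Put $U_{t,i}=X_{t+i}-a_{t,i}\varepsilon_t$, which is independent of $\varepsilon_t$.

**Lemma B.1 (Tail bounds).** For all $x>0$:

(i) Every subseries $U$ of (2.1) satisfies $\mathbf P[|U|>x]\lesssim x^{-\nu}$.

(ii) $\mathbf P[Y_t>x,\ |\varepsilon_t|<|X_t|/2]\lesssim x^{-2\nu}$.

*Proof.* (i) We may assume $x\ge1$ and condition on the coefficients. Some term exceeds $x$ in modulus with probability $\lesssim x^{-\nu}\sum b_j^\nu$. Let $\xi_j$ be the $j$th term, set to zero when it exceeds $x$ in modulus. It is centered, and for $q\in(1/\beta,\alpha)$,
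$$\mathbf E|\xi_j|^{2\nu}\lesssim x^\nu b_j^\nu,\qquad\mathbf E\xi_j^2\lesssim x^{2-q}b_j^q .$$
Rosenthal's inequality with exponent $2\nu$ gives $\mathbf P[|\sum\xi_j|>x]\lesssim x^{-\nu}+x^{-q\nu}$, and $q>1$.

(ii) We use the stopping argument of Hoffmann-Jørgensen (1974). Write
$$\mathbf V=[U_{t,0},X_{t-1},\dots,X_{t-K}]=\sum_{j\ge1}\mathbf V_j,\qquad\mathbf V_j=\varepsilon_{t-j}[a_{t-j,j},\dots,a_{t-j,j-K}].$$
The $\mathbf V_j$ are independent and symmetric. The function $\Lambda(\mathbf v)=|v_0|-K\max_{i\ge1}|v_i|$ is $(K+1)$-Lipschitz for the supremum norm, and $\Lambda(\mathbf V_j)\le0$ by Assumption 2.

On the event in question, $\Lambda(\mathbf V)>x/4$ once $r\ge4K$. With $y=x/(8K+8)$, it follows that $\|\mathbf V\|_\infty>y$ and $\|\mathbf V-\mathbf V_j\|_\infty>2y$ for every $j$. Let $\iota$ be the first index with $\|\mathbf V_1+\dots+\mathbf V_\iota\|_\infty>y$. Then $\iota<\infty$ and $\|\sum_{j>\iota}\mathbf V_j\|_\infty>y$. By independence and (i), this has probability $\lesssim\mathbf P[\iota<\infty]\,y^{-\nu}$. Lévy's inequality gives $\mathbf P[\iota<\infty]\le2\mathbf P[\|\mathbf V\|_\infty>y]\lesssim y^{-\nu}$. ∎

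**Lemma B.2 (Crossing a level).** Let $v\ge n^{1/(4\nu)}$, and let $\Xi\ge v$ be a function of $(\varepsilon_s)_{s\ne t}$. Then
$$\mathbf P\Big[Y_t\vee|\varepsilon_t|>v,\ \ \big||\varepsilon_t|-\Xi\big|\le2\big|Y_t-|\varepsilon_t|\big|\Big]\lesssim v^{-\nu-\tau}.$$

*Proof.* By Lemma B.1(ii), we may assume $|\varepsilon_t|>v/2$ at a cost $O(v^{-2\nu})$. By independence and Lemma B.1(i), we may also assume
$$|U_{t,0}|\le v/4\qquad\text{and}\qquad r\max_{1\le i\le r}|X_{t-i}|\le v/4,$$
at a cost $O(r^{1+\nu}v^{-2\nu})=O(v^{-\nu-1})$. Then $Y_t=|X_t|$, so $||\varepsilon_t|-\Xi|\le2|U_{t,0}|\le\Xi/2$. By Assumption 1, the probability of this given $(\Xi,U_{t,0})$ is $\lesssim v^{-\nu}(|U_{t,0}|/v+v^{-\tau})$. Finally, $\mathbf E|U_{t,0}|\lesssim1$ and $\tau\le1$. ∎

Let $e_1>e_2>\dots$ be the ordered values of $|\varepsilon_t|$, $t\in\mathcal T$, and $I_m$ the times of the $m$ largest. Put
$$u_m=(n/m)^{1/\nu},\qquad\bar e_m=(e_m+e_{m+1})/2,\qquad\bar I_m=\{t\in\mathcal T:Y_t>\bar e_m\}.$$
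For $c>0$ define
$$\Omega_c=\{e_{m+1}\ge cu_m\text{ for all }m\le8k\},\qquad\Omega_c'=\Omega_c\cap\{Y_{(m)}>cu_m/4\text{ for all }m\le2k\}.$$

Let $p_m$ be the survival function of $|\varepsilon|$ evaluated at $e_m$. The $p_m$ are uniform order statistics. By Rényi's representation, the variables $\omega_i=i\log(p_{i+1}/p_i)$ are i.i.d. standard exponential, and $\sup_mnp_{m+1}/m=O_{\mathbf P}(1)$. Assumption 1 then gives $\lim_{c\to0}\liminf_n\mathbf P[\Omega_c]=1$. Constants below may depend on $c$.

**Lemma B.3 (Selected times).** For $m\le8k$,
$$\mathbf E\big[|\bar I_m\triangle I_m|+|\widehat I_m\triangle I_m|\,;\,\Omega_c\big]\lesssim m\,u_m^{-\tau}.$$
Moreover, $\mathbf P[\Omega_c\setminus\Omega_c']\to0$.

*Proof.* Fix $t$. Let $v=cu_m$, and let $\Xi$ be the maximum of $v$ and the $m$th largest of the $|\varepsilon_s|$, $s\in\mathcal T\setminus\{t\}$. On $\Omega_c$ we have $\Xi=e_{m+1}$ if $t\in I_m$, and $\Xi=e_m$ otherwise. In both cases $||\varepsilon_t|-\Xi|\le2||\varepsilon_t|-\bar e_m|$.

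If $t\in\bar I_m\triangle I_m$, then $\bar e_m$ lies between $Y_t$ and $|\varepsilon_t|$, so the event of Lemma B.2 occurs. Summing over $t$ bounds the first term. The sets $\widehat I_m$ and $\bar I_m$ are nested, so $|\widehat I_m\triangle\bar I_m|=||\bar I_m|-m|\le|\bar I_m\triangle I_m|$. This bounds the second term.

By Markov's inequality, outside a subset of $\Omega_c$ of probability $O(u_k^{-\tau})$, we have $|\bar I_m|\ge m/2$ for all powers of two $m\le8k$. Given $m'\le2k$, choose such an $m$ in $[2m',4m')$. Then $Y_{(m')}>\bar e_m\ge cu_{m'}/4$. ∎

**Lemma B.4 (Tail index).** With $\delta=u_k^{-\tau}+1/k$,
$$\frac1{\widehat\nu}=\frac1{\nu k}\sum_{i=1}^k\omega_i+O_{\mathbf P}(\delta).$$

*Proof.* On $\Omega_c$, Assumption 1 gives
$$\log e_i=\nu^{-1}\log(L/p_i)+O(u_k^{-\tau}),\qquad i\le8k.\tag{B.1}$$
The claim therefore holds with $e_i$ in place of $Y_{(i)}$. We compare the two versions.

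Let $v=cu_k/4$. The sum of the $k$ largest coordinates is 1-Lipschitz for the $\ell^1$ norm. So on $\Omega_c'$,
$$\Big|\sum_{i\le k}\log\frac{Y_{(i)}}{e_i}\Big|\le\sum_t\int_v^\infty\big|\mathbb 1\{Y_t>x\}-\mathbb 1\{|\varepsilon_t|>x\}\big|\,\frac{\mathrm dx}x .$$
By Lemma B.2, with both levels equal to $x$, the right side has mean $\lesssim nv^{-\nu-\tau}\lesssim k\delta$.

Now let $l=\lceil Ck\delta\rceil$. By Lemma B.3, $|\bar I_{k-l}|<k<|\bar I_{k+l}|$ outside a subset of $\Omega_c$ of probability $O(1/C)$. Then $Y_{(k+1)}$ and $e_{k+1}$ both lie in $[e_{k+l+1},e_{k-l}]$. By (B.1),
$$\log\frac{e_{k-l}}{e_{k+l+1}}=\frac1\nu\sum_{|i-k|\le l}\frac{\omega_i}i+O(u_k^{-\tau})=O_{\mathbf P}(\delta).$$
Since $C$ is arbitrary, $\log(Y_{(k+1)}/e_{k+1})=O_{\mathbf P}(\delta)$. ∎

Let $\Pi=[\nu-2/\log n,\ \nu+2/\log n]$ and
$$R_{j,m}=\frac1m\sum_{t\in\widehat I_m}\ \max_{f\in\{\phi,\psi\}}\ \sup_{p\in\Pi}\big|f_p(\widehat{\mathbf a}_{t,j})-f_p(\mathbf a_{t,j})\big| .$$

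**Lemma B.5 (Responses).** For $j<J$ and $m\le k$,
$$\mathbf E[R_{j,m};\Omega_c']\lesssim b_j^{\nu-1}u_m^{-1}+\frac mn\log n .$$

*Proof.* Let $\Delta=\|\widehat{\mathbf a}_{t,j}-\mathbf a_{t,j}\|_\infty\le2r$. Since $g$ is Lipschitz and $\|\mathbf a_{t,j}\|_\infty\lesssim b_j$, for $p\in\Pi$ we have
$$|f_p(\widehat{\mathbf a}_{t,j})-f_p(\mathbf a_{t,j})|\lesssim\Delta(b_j+\Delta)^{p-1}\lesssim b_j^{\nu-1}\Delta+\Delta^\nu .$$
On $\Omega_c'$, every $t\in\widehat I_m$ has $Y_t>v:=cu_m/4$. By Lemma B.1(ii), the times with $|\varepsilon_t|<|X_t|/2$ contribute $\lesssim(n/m)r^\nu v^{-2\nu}\lesssim(m/n)\log n$.

The other times have $|\varepsilon_t|>v/2$ and $|X_t|>v$. Note that
$$\frac{X_{t+i}}{X_t}-a_{t,i}=\frac{U_{t,i}-a_{t,i}U_{t,0}}{X_t},$$
and clipping at $r\ge K$ cannot increase this error. Hence $\Delta\le(U/v)\wedge2r$, where
$$U=K|U_{t,0}|+\sum_{i=(j-T+1)_+}^j|U_{t,i}|$$
is independent of $\varepsilon_t$. Lemma B.1(i) gives $\mathbf EU\lesssim1$ and $\mathbf E(U\wedge2rv)^\nu\lesssim\log n$. These times therefore contribute $\lesssim(n/m)v^{-\nu}\big(b_j^{\nu-1}/v+v^{-\nu}\log n\big)$, as required. ∎

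## C Proofs of the results in Section 4

### C.1 Reduction to the true responses

Let $0<\theta\le\theta^*$. The tuning sequences satisfy
$$\min_{j<J}k_j\to\infty,\qquad k_j\asymp k(1+j)^{-\gamma},\qquad\sum_{j<J}k_j\asymp\frac{n^{1-\theta}}{\log^2n}.$$
Put $w_{t,j}=\mathbb 1\{t\in I_{k_j}\}/k_j$, $N_f^\circ(p)=\sum_{t,j}w_{t,j}f_p(\mathbf a_{t,j})$ and $M^\circ=N_\phi^\circ/N_\psi^\circ$. Define
$$\mathcal R=\sum_jR_{j,k_j}+\sum_{t,j}b_j^\nu|\widehat w_{t,j}-w_{t,j}| .$$
All denominators are at least one, because of the term $j=0$. So, uniformly in $p\in\Pi$,
$$\sum_{t,j}\big|\widehat w_{t,j}f_p(\widehat{\mathbf a}_{t,j})-w_{t,j}f_p(\mathbf a_{t,j})\big|\lesssim\mathcal R,\qquad|\widehat M(p)-M^\circ(p)|\lesssim\mathcal R.\tag{C.1}$$

Let $\lambda=\beta(\nu_0-1)+\gamma/\nu_0$. Then $\sum_jb_j^{\nu-1}u_{k_j}^{-1}\asymp u_k^{-1}\sum_j(1+j)^{-\lambda}$. If $\lambda>1$, this is $O(u_k^{-1})$. If $\lambda\le1$, it is at most a constant times
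$$u_k^{-1}n^{(1-\theta)(1-\lambda)}\log n\asymp n^{-\theta-(\nu-1)\beta(\kappa-\theta)}\log n .$$
Lemmas B.3 and B.5 therefore give
$$\mathcal R=O_{\mathbf P}\Big(u_k^{-\tau}+n^{-\theta-(\nu-1)\beta(\kappa-\theta)}\log n+\frac{n^{-\theta}}{\log n}\Big).\tag{C.2}$$
Direct calculation also shows that, for some $C$,
$$u_k^{-\tau}\asymp n^{-\theta-(\nu+2\tau)(\rho-\theta)/\nu},\qquad J^{1-\nu\beta}\lesssim n^{-\theta-\nu\beta(\kappa-\theta)}(\log n)^C.\tag{C.3}$$

Given the innovations, the weights $w_{t,j}$ are fixed and the responses are i.i.d. Minkowski's inequality yields
$$\|N_f^\circ(\nu)-N_f(\nu)\|_{L^2}\lesssim s_n+J^{1-\nu\beta},\qquad s_n:=\sum_jb_j^\nu k_j^{-1/2}\asymp k^{-1/2}\sum_j(1+j)^{\gamma/2-\nu\beta}.\tag{C.4}$$
The inequality $\gamma/2-\nu_0\beta<-1$ is equivalent to $\theta<\kappa$. Hence $s_n\lesssim k^{-1/2}$ if $\theta<\kappa$, and $s_n\lesssim k^{-1/2}\log n$ if $\theta=\kappa$.

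For $p$ near $\nu_0$, the function $f_p(\mathbf a_j)$ and its first two derivatives in $p$ are $O((1+j)^{-1-\epsilon})$ for some $\epsilon>0$. So $M$ and $M^\circ$ have bounded first and second derivatives there. The argument of (C.4), applied to first derivatives, gives $(M^\circ)'(\nu)-M'(\nu)\to_{\mathbf P}0$.

By Lemma B.4 and (C.3), $\widehat\nu-\nu=O_{\mathbf P}(k^{-1/2})$. With (C.1) we obtain
$$\widehat\mu-\mu_T(A)=M^\circ(\nu)-M(\nu)+\big(M'(\nu)+o_{\mathbf P}(1)\big)(\widehat\nu-\nu)+O_{\mathbf P}(\mathcal R).\tag{C.5}$$

### C.2 Proofs of the main results

**Proof of Theorem 4.1.** Insert (C.2)–(C.4) into (C.5) with $\theta=\theta^*$. Every term is $O_{\mathbf P}(n^{-\theta^*}(\log n)^C)$. If $\theta^*=\rho<\kappa$, every positive power of $\log n$ comes with an additional negative power of $n$. ∎

**Proof of Proposition 4.2.** The responses do not depend on $t$, so the error is $\lesssim\sum_jR_{j,1}+J^{1-\nu\beta}$. Since $\beta(\nu-1)<1$, Lemma B.5 bounds this in probability by
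$$n^{-1/\nu}J^{1-\beta(\nu-1)}+\frac Jn\log n+J^{1-\nu\beta}\lesssim n^{-\kappa}\log n .\qquad∎$$

**Proof of Theorem 4.3.** We have $|z_j|\lesssim b_j^\nu$ and $(1+i\wedge j)^\gamma\le(1+i)^{\gamma/2}(1+j)^{\gamma/2}$. As $\theta<\kappa$, the series defining $\sigma^2$ converges absolutely and uniformly over the class. By (C.2) and (C.3), the quantities $\mathcal R$, $u_k^{-\tau}$ and $J^{1-\nu\beta}$ are $o_{\mathbf P}(k^{-1/2})$.

*Asymptotic normality.* Let $z_{t,j}$ be $z_j$ computed from the response of $\varepsilon_t$, and put $\zeta_t=\sum_jw_{t,j}(z_{t,j}-\mathbf Ez_j)$. Since $\sum_{j\ge0}\mathbf Ez_j=0$,
$$M^\circ(\nu)-M(\nu)=\frac{N_\psi(\nu)}{N_\psi^\circ(\nu)}\Big(\sum_t\zeta_t+O(J^{1-\nu\beta})\Big),$$
and the ratio tends to one in probability. Given the innovations, the $\zeta_t$ are independent and centered, with
$$|\zeta_t|\lesssim\sum_jb_j^\nu/k_j\le s_n\big(\min_jk_j\big)^{-1/2}=o(k^{-1/2}).\tag{C.6}$$
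The sets $I_m$ are nested, so the conditional variances satisfy
$$k\sum_t\mathrm{Var}[\zeta_t]=\sum_{i,j<J}\frac k{k_i\vee k_j}\mathrm{Cov}[z_i,z_j]=\sum_{i,j\ge0}(1+i\wedge j)^\gamma\mathrm{Cov}[z_i,z_j]+o(1).$$

The conditional law of $\sum_t\zeta_t$ does not depend on the innovations. This sum is therefore independent of $(\omega_i)$. By Lemma B.4,
$$\sqrt k(\widehat\nu-\nu)=-\nu k^{-1/2}\sum_{i\le k}(\omega_i-1)+o_{\mathbf P}(1).$$
Pass to a subsequence along which both parts of $\sigma^2$ converge. Lindeberg's theorem and (C.5) then give the limit $\mathcal N(0,\sigma_\infty^2)$.

*Consistency of $\widehat\sigma$.* By (C.1) and the bound on $(M^\circ)''$,
$$\widehat D=(M^\circ)'(\nu)+O_{\mathbf P}(\mathcal R\log n+1/\log n)=M'(\nu)+o_{\mathbf P}(1).$$
Define $\widetilde z_{t,j}$ and $\widetilde\zeta_t$ like $\widehat z_{t,j}$ and $\widehat\zeta_t$, with $\mathbf a_{t,j}$ and $w_{t,j}$ in place of $\widehat{\mathbf a}_{t,j}$ and $\widehat w_{t,j}$. The scalars $\widehat\nu$, $\widehat\mu$ and $\widehat N_\psi(\widehat\nu)$ are kept. By (C.1) and the definition of $\mathcal R$,
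$$\sum_t|\widehat\zeta_t-\widetilde\zeta_t|=O_{\mathbf P}(\mathcal R)=o_{\mathbf P}(k^{-1/2}).$$
The three scalars are consistent and $(\widehat\nu-\nu)\log n\to_{\mathbf P}0$. Hence $\max_{t,j}b_j^{-\nu}|\widetilde z_{t,j}-z_{t,j}|\to_{\mathbf P}0$. Since $\sum_tw_{t,j}^2=1/k_j$,
$$\Big(\sum_t(\widetilde\zeta_t-\zeta_t)^2\Big)^{1/2}\le o_{\mathbf P}(s_n)+\sum_jk_j^{-1/2}\Big|\sum_sw_{s,j}z_{s,j}-\mathbf Ez_j\Big| .$$
The last sum has mean $\lesssim\sum_jb_j^\nu/k_j=o(k^{-1/2})$. Finally, (C.6) and Chebyshev's inequality give $k\sum_t(\zeta_t^2-\mathrm{Var}[\zeta_t])\to_{\mathbf P}0$. Thus $\widehat\sigma^2-\sigma^2\to_{\mathbf P}0$.

The uniform statement follows by taking subsequences, because $\sigma$ is bounded. ∎

## D Proof of Theorem 5.2

Put $u=(n/k)^{1/\nu}$. We give one model with error of order at least $k^{-\kappa}$ and another with bias of order $u^{-\tau}$.

**The effect of one cluster.** Fix any innovation law satisfying Assumption 1. Let $J\sim k^{1/(\nu\beta)}$ be a multiple of $4h$, so that $J\to\infty$ and $J=o(k)$. The response takes two equally likely values. Both have $|a_j|=b_j$ and are positive outside $[J,2J)$. On $[J,2J)$ the signs alternate in runs of length $h$ for the first value, and in runs of length $2h$ for the second. In this window both have $J/2$ positive entries. The number of positive pairs at distance $h$ is $0$ for the first and $J/4$ for the second.

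For a large constant $C$ let $y=3Cu/b_{2J}\asymp Cn^{1/\nu}$. For $1\le s\le n/2$ write $W_s=s+[J,2J)$, and call $t$ *noisy* if $|X_t-a_{s,t-s}\varepsilon_s|>Cu$. Let $G_s$ be the event that:

- no other time in $[1,n/2]$ has an innovation exceeding $y$ in modulus;
- at most $k/2$ times in $[1,n]$ are noisy;
- at most $J/100$ times in $W_s$ are noisy.

This event is independent of $\varepsilon_s$ and its response. By Lemma B.1(i) and Markov's inequality, $\mathbf P[G_s]\ge1/2$ for $C$ and $n$ large. The events $F_s=G_s\cap\{y<\varepsilon_s\le2y\}$ are disjoint, and their total probability is bounded away from zero.

On $F_s$, compare the two samples obtained from the two values of the response of $\varepsilon_s$. They coincide outside $W_s$. Only $O(J)$ times have $|a_{s,t-s}\varepsilon_s|>Cu$. So in both samples fewer than $k$ observations exceed $2Cu$ in modulus, and $|X_{n-k:n}|\le2Cu$. A time $t\in W_s$ that is not noisy is therefore among the $k$ largest exactly when $a_{s,t-s}>0$.

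Each sample thus has $J/2\pm J/100$ of its $k$ largest observations in $W_s$. Outside $W_s$, the two sets of exceedance times are nested and differ by at most $J/50$ points. Each point belongs to at most two pairs, and at most $2h$ pairs cross the boundary of $W_s$. The two values of $k\widetilde\chi(h)$ consequently differ by at least
$$\frac J4-\frac{4J}{100}-\frac{2J}{50}-2h>\frac J6$$
for large $n$. One of these two equally likely values has error above $J/(12k)\asymp k^{-\kappa}$. An error of this size therefore has probability bounded away from zero.

**The bias.** Let $X_t=\varepsilon_t+\varepsilon_{t-h}/2$, where $\varepsilon$ is symmetric with
$$\bar F(x):=\mathbf P[\varepsilon>x]=\tfrac14(x^{-\nu}+x^{-\nu-\tau}),\qquad x\ge1 .$$
We claim that, as $x\to\infty$,
$$\mathbf P[X_0>x]=\bar F(x)+\bar F(2x)+o(x^{-\nu-1}),\qquad\mathbf P[X_0>x,X_h>x]=\bar F(2x)+o(x^{-\nu-1}).$$

Fix $\lambda\in(1/\nu,1)$. Each event requires one of $\varepsilon_{-h},\varepsilon_0,\varepsilon_h$ to exceed $x/2$. The probability that a second one also exceeds $x^\lambda$ in modulus is $O(x^{-\nu-\lambda\nu})=o(x^{-\nu-1})$. If the others are at most $x^\lambda$ in modulus, the first event reads $\varepsilon_0>x-\varepsilon_{-h}/2$ or $\varepsilon_{-h}>2x-2\varepsilon_0$, and the second reads $\varepsilon_0>2x-2\varepsilon_h$. Expand $\bar F$ in the small innovation. The linear term has mean zero by symmetry, and the remainder has mean $O(x^{-\nu-2+\lambda})$. This proves the claim.

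Since $\bar F(2x)/\bar F(x)=2^{-\nu}\big(1-(1-2^{-\tau}+o(1))x^{-\tau}\big)$, we get
$$\big|\mathbf P[X_h>x\mid X_0>x]-\chi(h)\big|\asymp x^{-\tau}.$$
Take $x\asymp u$ to be the $(1-k/n)$-quantile of $X_0$. The series is $h$-dependent, so the numbers of exceedances and of exceedance pairs at level $x$ have variance $O(k)$. The exceedance set and the set of the $k$ largest observations are nested, so they differ by $O_{\mathbf P}(\sqrt k)$ points. Hence
$$\widetilde\chi(h)=\mathbf P[X_h>x\mid X_0>x]+O_{\mathbf P}(k^{-1/2}).$$

**Conclusion.** Use the first model when $k^{-\kappa}\ge u^{-\tau}$ and the second otherwise. In the latter case $k^{-1/2}=o(u^{-\tau})$, because $\kappa<1/2$. It remains to note that $k^{-\kappa}\vee(k/n)^{\tau/\nu}\ge n^{-\widetilde\theta}$ for every $k$. ∎
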